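\documentclass[10pt]{article}
\usepackage[a4paper,hmargin=27mm,vmargin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Fw}{F_{\mathrm{weighted}}}
\newcommand{\T}{\mathcal T}
\newcommand{\Q}{\mathcal Q}
\title{The exact ratio for weighted selection with two inputs\\
and arbitrarily many outputs, at all large budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
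\begin{document}
\maketitle
\begin{abstract}
We prove
$\sup_m\Fw(2,m,n)=1+2n/(n^2-1)$ for every sufficiently large budget $n$,
where $\Fw(2,m,n)$ is the worst-case loss ratio of least squares on $n$
weighted examples with two input and $m$ output coordinates.
The lower bound holds for all $n\ge3$.
For the same large $n$, this number is also the optimal constant for rank-two
column subset selection and for two-feature regression with $n$ label queries.
The proof combines a determinantal sample on the unit circle, a fixed-point
choice of its inclusion probabilities, and an estimate of the cross terms.
For $m=2$ and $n=3$ we prove the conjectured bound $13/8$ when squared
residual norms are proportional to leverages.
We do not compute the budget threshold, and we do not settle the unrestricted
$13/8$ conjecture.
\end{abstract}

\section{Problem and result}
Hanneke, Moran, Shlimovich and Yehudayoff~\cite{open,erms} asked for the
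worst-case loss ratio $\Fw(d,m,n)$ of least squares trained on $n$ weighted
examples. Zhang~\cite{zhang} determined it for $n\le d$ and
$n\ge(m+1)d-1$, and conjectured that simplices placed on the coordinate axes
are extremal for $d=m=2$. At $n=3$ this predicts $13/8$, and
Volkov~\cite{volkov} proved $\Fw(2,2,3)<11/6$.
We keep two inputs, allow any number of outputs, and find the worst case
exactly at all large budgets. The axial examples approach it when $n$ is odd.
They fall short when $n$ is even.

Given $D=((x_i,y_i))_{i=1}^N$ in $\R^2\times\R^m$, write
$L_D(W)=N^{-1}\sum_i\|Wx_i-y_i\|^2$ and let $L_D^*$ be its minimum.
A probability vector $c$ determines the fit $\widehat W_c$, which has least
Frobenius norm among the minimizers of $\sum_ic_i\|Wx_i-y_i\|^2$. Put
\[
 \Fw(2,m,n)=\sup_D\ \inf_{|\supp c|\le n}\frac{L_D(\widehat W_c)}{L_D^*},
 \qquad \gamma_n=\frac{2n}{n^2-1},
\]
where $0/0$ is read as $1$ and any other division by zero as $+\infty$.

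We use the residual frames of~\cite{zhang,volkov} and identify $\R^2$ with
$\C$. A frame consists of finitely many $p_i>0$, $u_i\in\C$ and
$w_i\in\R^m$ such that
\begin{equation}\label{frame}
 \sum_ip_i=1,\qquad |u_i|=1,\qquad \sum_ip_iu_i^2=0,\qquad \sum_ip_iu_iw_i=0.
\end{equation}
Its energy is $E=\sum_ip_i\|w_i\|^2$. If $q\ge0$ and the $u_i$ with $q_i>0$
span the plane, let $G(q)\in\R^{m\times2}$ minimize
$\sum_iq_i\|Gu_i-w_i\|^2$. Let $\T_n$ be the infimum of $\|G(q)\|_F^2$ over
such $q$ with $|\supp q|\le n$. Our inputs have length $1$ rather than
$\sqrt2$, so the excess ratio corresponds to $\T_n/(2E)$.

\begin{theorem}\label{main}
There is a universal $n_0$ such that, for $n\ge n_0$, every residual frame in
every output dimension satisfies $\T_n\le2\gamma_nE$. Moreover,
\[
 \sup_{m\ge1}\Fw(2,m,n)=1+\frac{2n}{n^2-1}\qquad(n\ge n_0).
\]
The supremum is at least $1+\gamma_n$ for every $n\ge3$.
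\end{theorem}

\begin{corollary}\label{cor}
Let $n\ge n_0$.
\begin{enumerate}
\item[(a)] The number $1+\gamma_n$ is the least $\rho$ with the following
property: every real matrix $A$ has at most $n$ columns such that the
orthogonal projection $\Pi$ onto their span satisfies
$\|A-\Pi A\|_F^2\le\rho\min_{\operatorname{rank}B\le2}\|A-B\|_F^2$.
\item[(b)] Consider randomized algorithms that know $x_1,\dots,x_N\in\R^2$,
read at most $n$ scalar labels, possibly adaptively, and return a linear
predictor $W$. The infimum of the $\rho$ for which one can guarantee
$\Ex L_D(W)\le\rho L_D^*$ on all datasets is $1+\gamma_n$.
Nonadaptive queries followed by weighted least squares approach this value.
\item[(c)] For odd $n$ and every $m$,
$1+\gamma_n-1/m\le\Fw(2,m,n)\le1+\gamma_n$.
For even $n$, datasets with inputs on two lines through the origin have ratio
at most $1+2/n$, so they are not extremal when $m$ is large.
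\end{enumerate}
\end{corollary}

A separate argument applies to the cell studied in~\cite{zhang,volkov}, under
an assumption on the residual norms.

\begin{theorem}\label{three}
Suppose that $m=2$ and all $\|w_i\|$ are equal. Then $\T_3\le5E/4$.
If the $u_i$ have at least three pairwise nonparallel directions, then
$\T_3\le E$. Hence a dataset with $m=2$, spanning inputs, and squared residual
norms proportional to leverages has three-point ratio at most $13/8$.
\end{theorem}

The closest earlier bounds leave a gap of order $n^{-2}$.
Boutsidis, Drineas and Magdon-Ismail~\cite{bdm} gave a lower bound of about
$1+d/n$ for many outputs; our example is their type of construction with
particular input directions. Guruswami and Sinop~\cite{gs} gave the upper bound
$1+2/(n-1)$ in the setting of (a). For (b), Chen and Price~\cite{cp} showed that
order $d/\varepsilon$ labels suffice for ratio $1+\varepsilon$. Leading
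constants for the unweighted problem are studied in~\cite{borodow}.

The constant has a simple origin. Take $n$ equally weighted atoms with
orthonormal residuals, and let $s$ be the sum of their $u_i^2$. The excess ratio
is then $2n/(n^2-|s|^2)$, and integrality can force $|s|\ge1$.
For the upper bound we sample from an orthogonal polynomial ensemble on the
circle, under which $s$ has variance at most one. Such ensembles have been used
for integration~\cite{bh} and for unbiased polynomial and Fourier
regression~\cite{cms}. Determinantal designs with prescribed inclusion
probabilities appear in~\cite{lm}. The work here is to control the inverse
design matrix, unequal residual norms and correlated residuals with no loss in
the constant.

\section{Sampling on the circle}\label{sampling}
In Sections~\ref{sampling}--\ref{bound}, the letter $C$ and the symbol
$O(\cdot)$ refer to absolute constants, and $n$ exceeds an absolute constant.
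Nothing depends on $m$ or on the number of atoms.

Fix unit complex numbers $z_1,\dots,z_M$. Put $t_i=z_i^2$ and $T=\diag(t_i)$.
Call $P$ \emph{admissible} if it is a real orthogonal projection of rank $n$
and $L=(I-P)TP$ has rank at most one. We let $P$ act on $\C^M$.
It defines a random $n$-element set $S$ by $\Pr(S)=\det P_S$, with inclusion
probabilities $\pi_i=P_{ii}$. Write $\one_i$ for the indicator of $i\in S$, and
\[
 s=\sum_{i\in S}t_i,\qquad \zeta=s-\Ex s.
\]

\begin{lemma}\label{exists}
Suppose the $t_i$ are distinct, $0<\pi_i<1$ and $\sum_i\pi_i=n$. There is an
admissible $P$ with diagonal $\pi$, depending continuously on $(z,\pi)$.
\end{lemma}
\begin{proof}
For $\omega\in\R^M$, let $P$ project onto the span of the vectors
$(e^{\omega_i/2}z_i^{\,n-1-2k})_i$, $0\le k<n$. Conjugation permutes these
vectors, so $P$ is real. Multiplication by $T$ keeps all but one of them in the
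span, so $P$ is admissible. By the Vandermonde formula, $\Pr(S)$ is
proportional to $V_S\exp(\sum_{i\in S}\omega_i)$, where
$V_S=\prod_{i<j\text{ in }S}|t_i-t_j|^2>0$.

On the hyperplane $\sum_i\omega_i=0$, consider
\[
 \log\sum_SV_S\exp\Big(\sum_{i\in S}\omega_i\Big)-\sum_i\pi_i\omega_i.
\]
Its Hessian is positive definite. It is coercive because $\pi$ lies in the
relative interior of the convex hull of the indicators of $n$-element sets.
At its unique minimizer the inclusion probabilities equal $\pi$.
The implicit function theorem gives continuity.
\end{proof}

All moments will come from one form of Cauchy--Binet. Let $X,X'$ be complex
$M\times n$ matrices, let $X_S$ consist of the rows in $S$, and let $F,F'$ be
diagonal. With $J=X'^\top X$, $B=X'^\top FX$ and $B'=X'^\top F'X$,
\begin{equation}\label{cb}
 \sum_S\det X'_S\det X_S\prod_{i\in S}(1+\theta F_i+\theta'F'_i)
 =\det(J+\theta B+\theta'B').
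\end{equation}
Put $\Q(B,B')=\tr B\,\tr B'-\tr(BB')$. For invertible $J$, the coefficients of
$\theta$ and $\theta\theta'$ on the right are
$\det J\,\tr(J^{-1}B)$ and $\det J\,\Q(J^{-1}B,J^{-1}B')$.

The first line of the next lemma is the Szeg\H{o} recursion~\cite{simon}, in a
form that permits repeated nodes.

\begin{lemma}\label{shift}
For admissible $P$ there are a unit vector $\phi$ in its range, a vector
$\beta$ in its kernel and $a\in\C$ such that
\begin{gather}
 L=\beta\phi^*,\qquad \beta=T\phi-a\bar\phi,\qquad
 \Ex|\zeta|^2=\|\beta\|^2=1-|a|^2,\label{szego}\\
 \Ex[\one_i\zeta]=\beta_i\bar\phi_i,\qquad
 \Ex[\one_i|\zeta|^2]=\|\beta\|^2(\pi_i-|\phi_i|^2)+|\beta_i|^2.\label{onepoint}
\end{gather}
\end{lemma}
\begin{proof}
Suppose $L\ne0$. Factor it as $\beta\phi^*$ with $\phi$ a unit vector in the
range of $P$. The matrix $T_0=PTP$ is complex symmetric and
$T_0^*T_0=P-\|\beta\|^2\phi\phi^*$. Conjugating gives
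$T_0T_0^*=P-\|\beta\|^2\bar\phi\bar\phi^*$. Evaluating $T_0T_0^*T_0\phi$ in
both ways shows that $T_0\phi=a\bar\phi$ for some $a$.
If $L=0$, the range of $P$ contains an eigenvector of $T$. It contains a real
one, since $T$ is diagonal and $P$ is real. Normalize it to obtain $\phi$, and
take $\beta=0$. In both cases $T\phi=\beta+a\bar\phi$ is an orthogonal
decomposition of a unit vector, so $\|\beta\|^2=1-|a|^2$.

Write $P=YY^\top$ with $Y$ real and $Y^\top Y=I$. We claim that
\begin{equation}\label{tilt}
 \det\big((I+\xi L)Y\big)_S=(1+\xi\zeta)\det Y_S.
\end{equation}
The left side is affine in $\xi$, since $L$ has rank at most one. To find its
slope, differentiate
$\det((I+\xi T)Y)_S=\det Y_S\prod_{i\in S}(1+\xi t_i)$ at zero, and use
$TY=Y(Y^\top TY)+LY$ and $\tr(Y^\top TY)=\Ex s$.
Now \eqref{cb} with $X'=Y$ and $X=(I+\xi L)Y$ gives
$\Ex[\one_i\zeta]=L_{ii}$.

In an orthonormal basis of the range containing $\phi$, the map $I+\xi L$
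changes only $\phi$, replacing it by $\phi+\xi\beta$. If $\beta\ne0$,
\eqref{tilt} therefore gives
\begin{equation}\label{second}
 |\zeta|^2\Pr(S)=\|\beta\|^2\det P'_S,\qquad
 P'=P-\phi\phi^*+\beta\beta^*/\|\beta\|^2,
\end{equation}
and $P'$ is a complex orthogonal projection of rank $n$. If $\beta=0$, it gives
$\zeta=0$ almost surely. The remaining identities follow in both cases.
\end{proof}

We record the pointwise consequences
\begin{equation}\label{pointwise}
 |\phi_i|^2\le\pi_i,\qquad |\beta_i-t_i\phi_i|=|a||\phi_i|,\qquad
 |\beta_i|\le2|\phi_i|,\qquad \Ex[\one_i|\zeta|^2]\le4\pi_i.
\end{equation}

Next fix a real vector $f$, and put $F_i=f_iz_i$, $F=\diag(F_i)$ and $A=PFP$.
Define
\begin{gather*}
 \tau=\tr A=\sum_i\pi_iF_i,\qquad \delta=\|A\|_F,\qquad
 \delta_1=\delta+|\tau|,\qquad
 \lambda^2=\sum_i\Big(|\phi_i|^2+\frac{\pi_i}n\Big)f_i^2,\\
 R=\sum_{\substack{i,j\in S\\i\ne j}}F_i\bar F_j,\qquad
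 R'=\sum_{\substack{i,j\in S\\i\ne j}}F_iF_j.
\end{gather*}
The variable $R$ is real. Every error term in the next lemma contains the factor
$\delta_1$. This will let the negative term $-\delta^2$ absorb them.

\begin{lemma}[Cross terms]\label{pairs}
We have $\Ex R=|\tau|^2-\delta^2$, and
\begin{gather*}
 |\Ex[\bar\zeta R']|\le C\delta_1^2,\qquad
 \Ex[|\zeta|^2R]\le C\delta_1(\delta_1+|a|\lambda),\\
 |\Ex[\bar\zeta R]|+|\Ex[\bar\zeta^2R']|\le C\delta_1(\delta_1+\lambda).
\end{gather*}
\end{lemma}
\begin{proof}
Use $Y$ to identify $n\times n$ matrices with operators on the range of $P$.
Since $\bar A=A^*$, equation~\eqref{cb} gives
$\Ex R=\Q(A,\bar A)=|\tau|^2-\delta^2$.

Put $h=PF\bar\beta$ and $k=P\bar F\bar\beta$. By \eqref{pointwise},
$\|k\|\le\|F\beta\|\le2\lambda$. Because $f$ is real, $F\bar T=\bar F$.
Thus \eqref{szego} gives the key relation
\[
 h=\overline{A\phi}-\bar aA\phi,\qquad\|h\|\le2\delta.
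\]
Apply \eqref{cb} with $X'=Y$ and $X=(I+\xi\bar L)Y$, together with the
conjugate of \eqref{tilt}. Here $J=I$, and the coefficient of $\xi$ yields
\[
 \Ex[\bar\zeta R']=2\Q(A,h\phi^\top),\qquad
 \Ex[\bar\zeta R]=\Q(A,k\phi^\top)+\Q(h\phi^\top,\bar A).
\]
These have moduli at most $2\delta_1\|h\|$ and $\delta_1(\|k\|+\|h\|)$.

Now take $X'=(I+\xi'\bar L)Y$ as well, with $|\xi|=|\xi'|=1/2$. Then
$J=I+\xi\xi'(\bar\beta^\top\bar\beta)\phi\phi^\top$ and $B=B_0+B_1$, where
\[
 B_0=A+\xi h\phi^\top+\xi'\phi h^\top,\qquad
 B_1=\xi\xi'(\bar\beta^\top F\bar\beta)\phi\phi^\top.
\]
The matrix $J^{-1}-I$ has rank at most one and norm at most $1/3$, and
$|\det J|\le5/4$. Hence the trace and Frobenius norm of $J^{-1}B_0$ are
$O(\delta_1)$, and those of $J^{-1}B_1$ are $O(\lambda)$. Also
$\Q(J^{-1}B_1,J^{-1}B_1)=0$, since $B_1$ has rank at most one. It follows that
\[
 \big|\Ex[(1+\xi\bar\zeta)(1+\xi'\bar\zeta)R']\big|
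 \le C\delta_1(\delta_1+\lambda).
\]
Cauchy's estimate for the coefficient of $\xi\xi'$ bounds
$\Ex[\bar\zeta^2R']$.

For the last moment we may assume $\beta\ne0$. Put $\psi=\beta/\|\beta\|$ and
$\tau_0=\tau-\phi^*A\phi$. Equation~\eqref{second}, and \eqref{cb} for an
orthonormal frame $X$ of $P'$ with $X'=\bar X$, give
\[
 \Ex[|\zeta|^2R]
 =\|\beta\|^2\big(|\tau_0+\psi^*F\psi|^2-\|P'FP'\|_F^2\big)
 \le|\tau_0|^2+2|\tau_0|\,|\beta^*F\beta|.
\]
We used $\|P'FP'\|_F\ge|\psi^*F\psi|$. Finally $|\tau_0|\le\delta_1$, and
$\big||\beta_i|^2-|\phi_i|^2\big|\le3|a||\phi_i|^2$ gives
$|\beta^*F\beta|\le\delta+3|a|\lambda$.
\end{proof}

\section{Matching the frame weights}
Fix a residual frame. Splitting an atom into identical copies changes neither
$E$ nor $\T_n$, so assume $p_i\le1/(4n)$ for all $i$.
For a small complex parameter $\mu$, put
\[
 v_i=u_i+\mu\bar u_i,\qquad z_i=v_i/|v_i|,\qquad n'=n(1-|\mu|^2).
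\]
From \eqref{frame},
\begin{equation}\label{moments}
 \sum_ip_i|v_i|^2=1+|\mu|^2,\qquad \sum_ip_i|v_i|^2t_i=2\mu,\qquad
 \sum_ip_iv_iw_i=0.
\end{equation}
Given an admissible projection for these $z_i$, define
\[
 b=n'-\mu\bar\zeta,\qquad e_i=\Ex\big[\one_i\,|b-\zeta\bar t_i|^2\big],
 \qquad \Delta=n^2-|s|^2.
\]
In Section~\ref{bound}, $e_i/|v_i|^2$ will be the coefficient of $\|w_i\|^2$ in
the expected error. We make it proportional to $p_i$.

\begin{lemma}\label{tuning}
There are $\mu$ with $|\mu|\le25/n$, an admissible $P$ and $\kappa>0$ such that
\begin{equation}\label{match}
 \Ex s=n\mu,\qquad e_i=\kappa p_i|v_i|^2,\qquad \pi_i\le2np_i
 \quad\text{for all }i.
\end{equation}
\end{lemma}
\begin{proof}
First let the $u_i^2$ be distinct, and assume only
$|\sum_ip_iu_i^2|\le1/n$. Consider the compact convex set of pairs
$(\mu,\epsilon)$ with $|\mu|\le25/n$ and real $\epsilon_i$ satisfying
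$|\epsilon_i-1|\le10/n$. For such a pair set
\[
 \pi_i=n\,\frac{p_i|v_i|^2/\epsilon_i}{\sum_jp_j|v_j|^2/\epsilon_j}.
\]
Then $0<\pi_i\le2np_i\le1/2$, and the $t_i$ are distinct. Take $P$ from
Lemma~\ref{exists} and define the continuous map
\[
 \mu^+=2\mu-\frac{\Ex s}n,\qquad \epsilon_i^+=\frac{e_i}{n'^2\pi_i}.
\]
The number $b-\zeta\bar t_i$ is within $2|\zeta|$ of $n'$. By \eqref{pointwise}
and the triangle inequality in $L^2$ conditional on $i\in S$, we get
$|\sqrt{e_i/\pi_i}-n'|\le4$. Hence $|\epsilon_i^+-1|\le10/n$.
The mean of the $t_i$ under weights proportional to $p_i|v_i|^2$ is within
$2/n$ of $2\mu$. Dividing the weights by $\epsilon_i$ moves it by at most
$21/n$. Hence $|\mu^+|\le25/n$. Brouwer's theorem gives a fixed point, which
satisfies \eqref{match} with $n^3/2\le\kappa\le2n^3$.

For a general frame, approximate the $u_i$ by unit numbers with distinct
squares, and pass to a subsequence on which $\mu$, $P$ and $\kappa$ converge.
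Admissibility and \eqref{match} are closed conditions, because
$\Pr(S)=\det P_S$ is continuous in $P$.
\end{proof}

Fix this choice, and take $\phi,\beta,a$ from Lemma~\ref{shift}. The variance
deficit $|a|^2$ in \eqref{szego} is the only slack that we use. Each loss must
therefore vanish with it.

\begin{lemma}\label{slack}
We have $|\mu|\le C|a|/n^2$, and
\begin{gather}
 e_i=(n^2+1)\pi_i-2n|\phi_i|^2+O(|a|)\,(n|\phi_i|^2+\pi_i),\label{exposure}\\
 \kappa+\frac n2|a|^2\le\frac n{n^2-1}\,\Ex\Delta^2.\label{gap}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{onepoint},
\[
 e_i=n'^2\pi_i-2n'\re\big((\bar t_i+\bar\mu)\beta_i\bar\phi_i\big)
 +\Ex\big[\one_i|\zeta\bar t_i+\mu\bar\zeta|^2\big].
\]
Equations \eqref{szego}, \eqref{onepoint} and \eqref{pointwise} give
\begin{equation}\label{approx}
 \bar t_i\beta_i\bar\phi_i=(1+O(|a|))|\phi_i|^2,\qquad
 \Ex[\one_i|\zeta|^2]=(1+O(|a|))\pi_i.
\end{equation}
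Also $n'^2=n^2+O(n|\mu|)$. This proves \eqref{exposure} with
$\eta=|a|+n|\mu|=O(1)$ in place of $|a|$.
Sum that estimate against $1$ and against $t_i$, using
$\phi^*T\phi=a\phi^*\bar\phi$. The result is
\[
 \sum_ie_i=n^3+O(n),\qquad \sum_ie_it_i=n^3\mu+O(n\eta).
\]
On the other hand, \eqref{moments} and \eqref{match} give
\[
 \sum_ie_it_i=\frac{2\mu}{1+|\mu|^2}\sum_ie_i=2n^3\mu+O(n|\mu|).
\]
Thus $n^3|\mu|\le Cn(|a|+n|\mu|)$. This proves the bound on $\mu$, and with it
\eqref{exposure}.

Since $\Ex s=n\mu$, we have $\zeta=s-n\mu$ and $b=n-\mu\bar s$. Expansion gives
\[
 \sum_{i\in S}|b-\zeta\bar t_i|^2
 =n|b|^2+n|\zeta|^2-2\re(b\bar\zeta s)
 =\Delta\big(n(1+|\mu|^2)-2\re(\bar\mu s)\big).
\]
The left side has expectation $\kappa(1+|\mu|^2)$. By \eqref{approx},
$\Ex[|\zeta|^2s]=n\mu+O(n|a|)$. Replacing $|\zeta|^2$ by $|s|^2$ changes this by
$O(n|\mu|)$, because $\Ex|\zeta|^2\le1$. Therefore $\Ex[\Delta s]=O(n|a|)$ and
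\[
 \kappa=n\,\Ex\Delta+O(|a|^2/n).
\]
Finally $\Ex\Delta=n^2-1+|a|^2-n^2|\mu|^2\ge n^2-1+\frac34|a|^2$, so
\[
 \frac n{n^2-1}\Ex\Delta^2\ge\frac n{n^2-1}(\Ex\Delta)^2
 \ge n\,\Ex\Delta+\frac{3n}4|a|^2\ge\kappa+\frac n2|a|^2.\qedhere
\]
\end{proof}

\section{The frame bound}\label{bound}
Represent a matrix with columns $G_1,G_2\in\R^m$ by
$g=G_1+\mathrm iG_2\in\C^m$. For weights $q$, put $q_*=\sum_iq_i$,
$s_q=\sum_iq_iu_i^2$ and $H_q=\sum_iq_iu_iw_i$. The normal equations read
$q_*g+s_q\bar g=2H_q$. The selected inputs span exactly when $|s_q|<q_*$, and
then
\begin{equation}\label{fit}
 g=\frac{2(q_*H_q-s_q\bar H_q)}{q_*^2-|s_q|^2}.
\end{equation}
If $E=0$, any two nonparallel atoms give the zero fit. We may thus assume
$E=1$. The proof splits according to the size of
\[
 \nu=\sum_ip_i(\|w_i\|-1)^2.
\]

\begin{proposition}\label{flat}
There is an absolute $\nu_0>0$ such that, for all sufficiently large $n$, every
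frame with $E=1$ and $\nu\le\nu_0$ satisfies $\T_n\le2\gamma_n$.
\end{proposition}
\begin{proof}
Draw $S$ as in Lemma~\ref{tuning} and give each $i\in S$ the weight
$|v_i|^{-2}$. This is the equally weighted problem for the inputs $z_i$ and
outputs $w_i/|v_i|$, up to the symmetric change of input coordinates
$u\mapsto u+\mu\bar u$. If $g'$ solves that problem, the fit in the frame is
$g=g'+\mu\bar g'$. By \eqref{fit}, whenever $\Delta>0$,
\[
 g=\frac{2Z}\Delta,\qquad Z=bH-\zeta\bar H,\qquad
 H=\sum_{i\in S}\frac{z_iw_i}{|v_i|}.
\]

Consider one output coordinate. Let $f_i$ be that coordinate of $w_i/|v_i|$, let
$Z_f$ be that coordinate of $Z$, and use the notation of Lemma~\ref{pairs}.
Separating equal from unequal indices gives $\Ex|Z_f|^2=\sum_ie_if_i^2+\Xi$, where
\begin{align*}
 \Xi&=\Ex\big[(|b|^2+|\zeta|^2)R\big]-2\re\Ex[b\bar\zeta R']\\
 &=n'^2\Ex R+(1+|\mu|^2)\Ex[|\zeta|^2R]-2n'\re\Ex[\bar\zeta R']
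 -2\re\big(\mu n'\Ex[\bar\zeta R]-\mu\Ex[\bar\zeta^2R']\big).
\end{align*}
Lemma~\ref{pairs} and $|\mu|\le C|a|/n^2$ now imply
\[
 \Xi\le-\tfrac12n^2\delta^2+n^2|\tau|^2+Cn\delta_1^2+C|a|\lambda\delta_1.
\]
By \eqref{moments} and \eqref{match}, $\sum_ie_iF_i=0$. Insert
\eqref{exposure}, and use $|\phi^*F\phi|\le\delta$ and
$\sum_i(n|\phi_i|^2+\pi_i)|f_i|\le\sqrt2\,n\lambda$. We obtain
\[
 |\tau|\le\frac Cn(\delta+|a|\lambda),\qquad
 \delta_1\le2\delta+\frac Cn|a|\lambda.
\]
Consequently
\[
 \Xi\le\big(-\tfrac12n^2+Cn\big)\delta^2+C|a|^2\lambda^2\le C|a|^2\lambda^2.
\]

Now sum over the output coordinates. The diagonal terms add up to
$\kappa E=\kappa$. The numbers $|\phi_i|^2+\pi_i/n$ have sum $2$ and are at most
$4np_i$. Since $|v_i|^2\ge1/2$ and $\|w_i\|^2\le2+2(\|w_i\|-1)^2$, the values of
$\lambda^2$ add up to at most $8+16n\nu$. Thus, for an absolute $C_0$,
\[
 \Ex\|Z\|^2\le\kappa+C_0(8+16n\nu)|a|^2.
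\]
Take $\nu_0=1/(64C_0)$ and $n\ge32C_0$. Then \eqref{gap} gives
\[
 \Ex\|Z\|^2\le\frac n{n^2-1}\Ex\Delta^2.
\]
The right side is positive, so some outcome has $\Delta>0$ and
$\|Z\|^2\le n\Delta^2/(n^2-1)$. Its fit satisfies
$\|g\|^2\le4n/(n^2-1)=2\gamma_n$.
\end{proof}

\begin{proof}[Proof of the frame assertion in Theorem~\ref{main}]
It remains to treat $E=1$ and $\nu>\nu_0$. Here ordinary importance sampling
gains a constant factor. Put
\[
 \bar w=\sum_ip_i\|w_i\|=1-\frac\nu2,\qquad
 \omega_i=\frac{1+\|w_i\|}{1+\bar w}\ge\frac12.
\]
Draw $n$ independent indices with probabilities $p_i\omega_i$. Let each draw of
$i$ contribute $1/(n\omega_i)$ to $q_i$. Then $q_*-1$, $s_q$ and $H_q$ have mean
zero, and the first two have variance at most $2/n$. The inequality
$r^2/(1+r)\le r(1+r)/4$ for $r\ge0$ gives
\[
 \Ex\|H_q\|^2=\frac1n\sum_i\frac{p_i\|w_i\|^2}{\omega_i}
 \le\frac{(1+\bar w)^2}{4n}\le\frac{1-\nu_0/4}n.
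\]
By Chebyshev's inequality, $q_*-|s_q|\ge1-n^{-1/4}$ with probability at least
$1-8n^{-1/2}$. On this event \eqref{fit} gives
$\|g\|\le2\|H_q\|/(q_*-|s_q|)$. Averaging over the event,
\[
 \T_n\le\frac4n\cdot\frac{1-\nu_0/4}{(1-n^{-1/4})^2(1-8n^{-1/2})}.
\]
Above an absolute threshold this is less than $4/n<2\gamma_n$.
\end{proof}

\section{Return to regression}\label{return}
The passage from datasets to frames follows~\cite{zhang,volkov}. Let $W^\circ$
minimize $L_D$ and put $r_i=y_i-W^\circ x_i$, so that $\sum_ir_ix_i^\top=0$.
Assume first that $K=\sum_ix_ix_i^\top$ is invertible. The leverages are
$\ell_i=x_i^\top K^{-1}x_i$. The indices with $\ell_i>0$ form the frame
\[
 p_i=\ell_i/2,\qquad u_i=K^{-1/2}x_i/\sqrt{\ell_i},\qquad w_i=r_i/\sqrt{\ell_i},
\]
and $2E\le NL_D^*$. With $G=(W-W^\circ)K^{1/2}$,
\[
 \|Wx_i-y_i\|^2=\ell_i\|Gu_i-w_i\|^2,\qquad L_D(W)=L_D^*+\|G\|_F^2/N.
\]
Weights $c_i$ proportional to $q_i/\ell_i$ therefore produce $G(q)$, and
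\begin{equation}\label{bridge}
 \inf_{|\supp c|\le n}L_D(\widehat W_c)\le L_D^*+\T_n/N.
\end{equation}
For $n\ge n_0$ this is at most $(1+\gamma_n)L_D^*$. The selections used have
spanning inputs. If $L_D^*=0$, any two nonparallel inputs recover $W^\circ$.

If the inputs span a line, write $x_i=\alpha_ie$ with $\|e\|=1$. Draw $n$
independent indices with probabilities proportional to $\alpha_i^2$, and weight
each draw by $\alpha_i^{-2}$. The error $(\widehat W_c-W^\circ)e$ is the average
of $n$ centered vectors $r_i/\alpha_i$. The expected excess loss is at most
$L_D^*/n\le\gamma_nL_D^*$. If all inputs vanish, every predictor is optimal.
This proves $\Fw(2,m,n)\le1+\gamma_n$ for all $m$ and all $n\ge n_0$.

For the lower bound we need directions that balance exactly with $n-1$ points,
but cannot balance with $n$.

\begin{lemma}\label{lattice}
For every $n\ge3$ there is a list of $n-1$ unit complex numbers with sum zero
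such that any sum of $n$ of them, repetitions allowed, has modulus at least one.
\end{lemma}
\begin{proof}
For odd $n$, list each of $1$ and $-1$ exactly $(n-1)/2$ times. Any sum of $n$
terms is an odd integer.

For even $n$, put $\theta=1/(n-2)$. List $1$ once and each of
$-\theta\pm\mathrm i\sqrt{1-\theta^2}$ exactly $(n-2)/2$ times. A sum of $n$
terms that uses the number $1$ exactly $j$ times has real part
$(j-1)(1+\theta)-\theta$. This has absolute value at least one unless $j=1$. If
$j=1$, an odd number of nonreal terms occurs. The real part is then $-\theta$,
and the imaginary part has absolute value at least $\sqrt{1-\theta^2}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Let $N>n$ be a multiple of $n-1$. Choose unit inputs $x_1,\dots,x_N$ whose
squares repeat the list in Lemma~\ref{lattice}. Then
$\sum_ix_ix_i^\top=(N/2)I_2$. For $\varepsilon>0$ take
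\[
 y_i=(x_i/\sqrt\varepsilon,\ \mathbf e_i)\in\R^{2}\times\R^N,
\]
where $\mathbf e_i$ is a standard basis vector. The first two outputs are fitted
exactly. The remaining residuals form a projection matrix of rank $N-2$, so
$NL_D^*=N-2$.

Let $\supp c\subseteq S$ with $|S|=n$. Whatever the rank of the selection, the
range of $\widehat W_c=(\sum_ic_iy_ix_i^\top)(\sum_ic_ix_ix_i^\top)^+$ lies in
$\mathcal Y_S=\operatorname{span}\{y_j:j\in S\}$. Put
$U=\sum_{j\in S}x_jx_j^\top$. For $i\notin S$,
\[
 \operatorname{dist}(y_i,\mathcal Y_S)^2
 =1+\min_{\xi}\Big(\frac1\varepsilon\Big\|x_i-\sum_{j\in S}\xi_jx_j\Big\|^2
 +\|\xi\|^2\Big)
 =1+x_i^\top(U+\varepsilon I_2)^{-1}x_i.
\]
The eigenvalues of $U$ are $(n\pm|s|)/2$, where $s=\sum_{j\in S}x_j^2$ has
$|s|\ge1$. Since $\sum_{i\notin S}x_ix_i^\top=(N/2)I_2-U$,
\begin{equation}\label{lower}
 \sum_i\operatorname{dist}(y_i,\mathcal Y_S)^2
 \ge N-n-2+N\,\frac{2(n+2\varepsilon)}{(n+2\varepsilon)^2-1}.
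\end{equation}
The left side is at most $NL_D(\widehat W_c)$. Divide by $N-2$, and let
$N\to\infty$ and $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) We may assume that $A$ has rank at least three. Take its columns as the
$y_i$, and let $x_i$ consist of the $i$th entries of its two leading right
singular vectors. Then $NL_D^*$ is the optimal rank-two error. Each
$\widehat W_cx_i$ lies in the span of the selected columns, so
Theorem~\ref{main} gives the upper bound. The matrix with the columns used in
\eqref{lower} has rank-two error at most $N-2$, which proves optimality.

(b) Inputs of rank at most one were handled above without reading labels in
advance. For spanning inputs with $N\ge3$, let
$\mathcal R=\{r\in\R^N:\sum_ir_ix_i=0\}$; the case $N=2$ is trivial. Each
spanning selection $c$ has total excess loss $r^\top Q_cr$ on residuals
$r\in\mathcal R$, where $Q_c$ does not depend on the labels.
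Any positive semidefinite $\Sigma$ on $\mathcal R$ of trace one is a sum of
matrices $rr^\top$. Using these $r$ as output coordinates in \eqref{bridge}
gives $\inf_c\tr(Q_c\Sigma)\le\gamma_n$. Fix $\eta>0$. By compactness, finitely
many selections suffice to achieve $\tr(Q_c\Sigma)<\gamma_n+\eta$ for all such
$\Sigma$. The minimax theorem gives a distribution on them with
$\Ex Q_c\preceq(\gamma_n+\eta)I$ on $\mathcal R$. This is the nonadaptive
algorithm.

For the converse, keep the inputs of \eqref{lower}. Use scalar labels
$\langle\chi,y_i\rangle$, where $\chi$ is a standard Gaussian vector in
$\R^{N+2}$. The expected optimal total loss is $N-2$. We may assume that the
algorithm reads exactly $n$ labels, with index set $S$. Given its random seed
and the answers, label $i$ has conditional variance
$\operatorname{dist}(y_i,\mathcal Y_S)^2$. This also holds for adaptive queries,
because each query is determined by the seed and earlier answers. Hence
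\eqref{lower} bounds the expected total loss from below.

(c) We use Zhang's axial dataset. On each coordinate input place the outputs
$y^\circ+r_j$, where the $r_j$ are the $m+1$ unit vertices of a centered regular
simplex. Then $L_D^*=1$, and the excess loss is the average of the two squared
column errors. Take $\|y^\circ\|\ge2$, so that leaving an axis unused costs at
least $2$. An axis with $k\ge1$ selected points has squared column error at
least $(m+1-k)/(km)\ge1/k-1/m$. For odd $n$ and $k+k'\le n$ we have
$\frac12(1/k+1/k')\ge\gamma_n$. This gives the lower bound.

A frame on two lines has orthogonal directions of mass $1/2$ each. Change signs
of atoms $(u_i,w_i)$ so that $u_i$ is constant on each line. The $w_i$ are then
centered on each line. For even $n$, averaging $n/2$ independent draws from each
gives $\T_n\le4E/n$, and \eqref{bridge} gives ratio at most $1+2/n$.
Inputs of lower rank give at most $1+1/n$.
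\end{proof}

\section{Three points with equal residual norms}
\begin{proof}[Proof of Theorem~\ref{three}]
We may assume $\|w_i\|=1$, so $E=1$. Here we treat $u_i$ as a real vector.
The two-direction case is contained in~\cite{zhang}, and is short in this
setting. Normalize signs as in the last proof. One atom on the first line costs
$1$. On the second line the centered unit vectors $w_i$ include a pair at angle
at least $2\pi/3$, whose midpoint costs at most $1/4$. Thus $\T_3\le5/4$.

Now suppose there are at least three directions. Define
\[
 K_{ij}=w_i^\top w_j-u_i^\top u_j,\qquad \Omega_{ij}=\det(u_i,u_j)K_{ij}.
\]
Then $K_{ii}=0$, the matrix $\Omega$ is skew-symmetric, and \eqref{frame} gives
$\sum_jp_j\Omega_{ij}=0$ for every $i$. For nonparallel $u_i,u_j$, draw an arc
$i\to j$ if $\Omega_{ij}\ge0$, and call it strict if $\Omega_{ij}>0$. The
numbers $p_ip_j\Omega_{ij}$ form a circulation on the strict arcs. Hence every
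strict arc lies on a cycle of strict arcs.

Some arc is strict. Otherwise three pairwise nonparallel atoms satisfy
$w_i=Ou_i$ for one orthogonal matrix $O$. Every atom is nonparallel to two of
them and so satisfies the same equation. This contradicts
$\sum_ip_iw_iu_i^\top=0$.

We claim that some directed triangle contains a strict arc. This is a variant of
Bondy's theorem on multipartite tournaments~\cite{bondy}, and we prove it
directly. Suppose it fails. Consider a strict closed walk and a vertex $j$
parallel to none of its vertices. Arcs between $j$ and the walk cannot occur in
both directions, since following the walk would give a triangle
$j\to i\to i'\to j$.

Take a strict cycle. If it meets only two directions, choose $j$ in a third. All
arcs between $j$ and the cycle point the same way, so they are strict. Joining
the cycle to a strict cycle through one of these arcs gives a strict closed walk
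that meets three directions. In either case such a walk exists; take a shortest
one. It has consecutive vertices $i,j,k$ in three different directions. There is
no arc $k\to i$, so $i\to k$ is strict. The shorter walk that skips $j$ therefore
meets only the directions of $i$ and $k$. But $j$ has arcs both to and from this
walk, a contradiction.

Label the triangle $1,2,3$. Changing the sign of an atom $(u_i,w_i)$ preserves
$\Omega$ and all fits. We may thus assume $\sum_{i\le3}\alpha_iu_i=0$ with
$\alpha_i>0$. The three cyclic determinants then have the same sign. Hence
$K_{12},K_{23},K_{31}$ have a common weak sign and do not all vanish. For
$r=\sum_{i\le3}\alpha_iw_i$,
\[
 \|r\|^2=\sum_{i\ne j}\alpha_i\alpha_jK_{ij},\qquad
 w_i^\top r=\sum_{j\le3}\alpha_jK_{ij}.
\]
So the common sign is positive, $r\ne0$, and $h_i=w_i^\top\hat r\ge0$, where
$\hat r=r/\|r\|$.

Let $e$ be a unit vector orthogonal to $r$. Since
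$\sum_i\alpha_ie^\top w_i=0$, some $g\in\R^2$ satisfies $g^\top u_i=e^\top w_i$
for $i\le3$. The matrix $G=eg^\top$ has residuals $w_i-Gu_i=h_i\hat r$. The
matrix $B$ with columns $(h_i,u_i)$ is invertible, because
$\sum_i\alpha_ih_i=\|r\|>0$. Moreover
$(K_{ij})_{i,j\le3}=B^\top\diag(1,\,gg^\top-I_2)B$. Taking determinants,
\[
 (\det B)^2(1-\|g\|^2)=2K_{12}K_{23}K_{31}\ge0.
\]
Thus $\|G\|_F\le1$.

Finally, take positive $h_i'$ with $\sum_i\alpha_ih_i'=\|r\|$. There is a unique
matrix $G'$ with residuals $h_i'\hat r$ on the triangle. It satisfies the normal
equations for the weights $q_i=\alpha_i/h_i'$. Letting $h'\to h$ gives
$\T_3\le1$. The statement about datasets follows from \eqref{bridge}.
\end{proof}

\section{Scope and verification}
The threshold $n_0$ could be extracted from the estimates above, but we have not
computed it. We do not prove the upper bound $1+\gamma_n$ for $3\le n<n_0$, and
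we do not determine $\Fw(2,m,n)$ exactly for fixed $m$. The proof of
Theorem~\ref{three} relies on $K_{ii}=0$, so Zhang's conjecture remains open for
unequal residual norms. No step relies on computer calculation, and the proofs
have not been formalized.

\section*{Use of AI}
The proofs and the text were produced by Claude, an AI model made by Anthropic.

\end{document}
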